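\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\tY}{\widetilde{\mathcal{Y}}}
\newcommand{\hY}{\widehat{\mathcal{Y}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Err}{\operatorname{Err}}

\title{Uniform in time error estimates for stochastic gradient schemes without convexity}
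\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{60H35; 60J25; 65C30; 65K10}
\keywords{stochastic gradient schemes; modified equations; weak error; metastability}

\begin{document}

\begin{abstract}
We study the stochastic gradient scheme with step size $h$ and additive Gaussian noise, together with its modified stochastic differential equation, whose drift derives from $F+\frac h4\|\nabla F\|^2$. Weak error estimates valid for all times are known when the objective function $F$ is strongly convex. We remove convexity. For isotropic noise and every smooth confining objective, with no condition on its critical points, the weak error is ${\rm O}(h^{1-\kappa})$ for every $\kappa>0$, uniformly in the number of iterations. For Morse objectives and any nondegenerate noise covariance, it is ${\rm O}(h)$. The order one cannot be improved. The estimates cover the exponentially long time scales on which the iterates move between local minima.
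\end{abstract}

\maketitle

\section{Introduction}

Stochastic gradient methods are often studied through continuous-time models. A basic example is the scheme
\[
X_{n+1}=X_n-h\nabla F(X_n)+h\sigma\gamma_{n+1},
\]
where $F:\R^d\to\R$ is the objective function, $h$ is the step size and the $\gamma_n$ are independent standard Gaussian vectors. Its modified equation, identified in \cite{LTE,HLLL,DDPR}, is
\[
d\Y^h(t)=-\nabla F^h(\Y^h(t))\,dt+\sqrt h\,\sigma\,dB(t),\qquad F^h=F+\frac h4\|\nabla F\|^2 .
\]
On bounded time intervals, $\Y^h(Nh)$ approximates $X_N$ with weak order two. The questions which motivate the model concern much longer times: one wants to know which minimizer the algorithm selects, and how many iterations it needs to get there.

Br\'ehier, Dambrine and En-Nebbazi \cite{BDE} proved that the weak error is ${\rm O}(h^2)$ uniformly in $N$ when $F$ and $F^h$ are strongly convex. They deduced complexity bounds, and asked what happens under weaker conditions on $F$. Related estimates are due to Feng, Gao, Li, Liu and Lu \cite{FGLLL} near a strongly convex minimum, and to Li and Wang \cite{LW} for a strongly convex expected loss. For general objectives, the horizon discussed in \cite{LW} is of order $|\log h|$. It is observed in \cite{FGLLL} that no uniform estimate can hold with several wells and bounded noise, since the iterates are then trapped. For Gaussian noise, exit times of the scheme and of a diffusion are compared on the exponential scale in \cite{II}. Uniform estimates without convexity are known for Langevin algorithms at a fixed temperature, see for instance \cite{PP,YWLK}, and they rely on the ergodicity of the diffusion.

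The proofs of these uniform estimates sum local errors against an exponentially decaying bound for the Kolmogorov equation. Here the temperature is of order $h$. If $F$ has two wells, the decay rate is of size $e^{-c/h}$, and this method gives a bound which diverges as $h\to0$. The objective of this article is to show that the modified equation is nevertheless accurate for all times.

Our first main result concerns isotropic noise. For \emph{every} smooth confining $F$, every bounded Lipschitz function $\varphi$ and every $\kappa>0$, we prove that
\[
\sup_{N\in\N}\,\big|\E[\varphi(X_N)]-\E[\varphi(\Y^h(Nh))]\big|={\rm O}(h^{1-\kappa}),
\]
see Theorem~\ref{theo:1}. The objective may have plateaus, singular sets of minimizers, degenerate saddles and infinitely many local minima.

Our second main result, Theorem~\ref{theo:2}, allows any invertible matrix $\sigma$. The diffusion is then in general not reversible, and its invariant law is not explicit. If $F$ is a Morse function, the supremum above is ${\rm O}(h)$. No transversality, and no uniqueness of optimal transition paths, is required. Order one is optimal already for a double well. To our knowledge, no estimate of either kind has been published for an objective with several local minima.

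The proofs start from a coupling: the scheme stays close to a solution of the modified equation with an additional adapted drift of size $h^2$. We then show that such a drift changes the law by about $h^2/h$, however long it acts. Fast mixing is replaced by the fact that there are \emph{few} slow modes, whatever their relaxation times. For Theorem~\ref{theo:1}, the key step is an integrated gradient estimate along the diffusion. For Theorem~\ref{theo:2}, it is a perturbation result for arbitrary Markov semigroups, Theorem~\ref{theo:3}, with constants independent of the mixing time. This is an analogue, at all times, of the entrywise bounds for stationary distributions of O'Cinneide \cite{OC}, see also \cite{TVW}. The usual uniform in time perturbation bounds \cite{Mit,RS} depend on the mixing rate.

Several ingredients are borrowed. The coupling combines the conjugacy of splitting schemes used in postprocessing \cite{Vil}, a change of Gaussian variables in the spirit of \cite{Dav}, and the absorption of a discrepancy by a change of measure \cite{HMS,AC}. Higher order spectral gaps have been used for multimodal sampling in \cite{KLV}. We count slow modes by Yomdin's method \cite{Yom,BN} and by the volume contraction argument of \cite[Chapter V]{Tem}. The proof of Theorem~\ref{theo:3} adapts a Hankel matrix argument from \cite{BD}, and the principle that a Markov chain with few states cannot rotate without damping \cite{DD}.

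Some questions remain open. Unlike \cite{BDE}, we treat only a constant and invertible $\sigma$. We do not cover anisotropic noise together with degenerate critical points, and we do not know whether the loss $h^{-\kappa}$ is necessary. Our constants are not explicit and depend on the dimension.

Section~\ref{sec:setting} describes the setting and Section~\ref{sec:results} states the results. Section~\ref{sec:aux} constructs the coupling. Theorems~\ref{theo:1} and~\ref{theo:2} are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Appendix~\ref{app:poly} proves an inequality for polynomial potentials, and Appendix~\ref{app:markov} proves Theorem~\ref{theo:3}.

\section{Setting}\label{sec:setting}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|f\|_\infty$ for the supremum norm, $\Lip(f)$ for the Lipschitz constant and $|A|$ for the Lebesgue measure of a set. For matrices, $M^\star$ is the transpose and $M:M'={\rm Tr}(M^\star M')$. The process $B$ is a standard Wiener process in $\R^d$ with respect to a filtration $(\cF_t)_{t\ge0}$, and $t_n=nh$.

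Positive constants $c,C$ may change from line to line. They never depend on $h$, on time or on the test function. We write $C_A$ to stress the dependence on a parameter $A$. Every statement holds for $h$ below a threshold with the same dependencies as its constants.

\subsection{The scheme and its modified equation}

Fix an invertible $d\times d$ matrix $\sigma$ and set $a=\sigma\sigma^\star$. The noise is called isotropic if $a$ is a multiple of the identity. We compare
\begin{align}
X_{n+1}&=X_n-h\nabla F(X_n)+h\sigma\gamma_{n+1},& X_0&=x_0,\label{eq:scheme}\\
d\Y^h(t)&=b^h(\Y^h(t))\,dt+\sqrt h\,\sigma\,dB(t),&\Y^h(0)&=x_0,\label{eq:SDE}
\end{align}
where $b^h=-\nabla F^h=-\nabla F-\frac h2\nabla^2F\,\nabla F$. The transition operator of \eqref{eq:scheme} is denoted by $\Pi$. The semigroup of \eqref{eq:SDE} is denoted by $(P_t)$, and its generator is $\cL=b^h\cdot\nabla+\frac h2a:\nabla^2$.

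\subsection{Assumptions}

\begin{ass}[Smooth confining objective]\label{ass:F}
The function $F$ is of class $\cC^\infty$, its Hessian is bounded, and
\[
\lim_{\|x\|\to\infty}F(x)=\infty,\qquad \liminf_{\|x\|\to\infty}\|\nabla F(x)\|>0 .
\]
\end{ass}

This puts no restriction on the shape of $F$ in any given ball. For example, it holds for $F(x)=\|x\|^2+G(x)$ when $G$ is smooth with bounded first and second derivatives, of any size. The drift $b^h$ is locally Lipschitz with linear growth, so \eqref{eq:SDE} is well posed. We call $F$ a Morse function if $\nabla^2F$ is invertible at every critical point.

\section{Main results}\label{sec:results}

\subsection{Error estimates}

For a compact set $\cK\subset\R^d$ and a bounded Lipschitz function $\varphi$, let
\[
\Err_h(\varphi,\cK)=\sup_{x_0\in\cK}\ \sup_{N\in\N}\ \big|\E[\varphi(X_N)]-\E[\varphi(\Y^h(Nh))]\big| .
\]

\begin{theo}\label{theo:1}
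Let $F$ satisfy Assumption~\ref{ass:F} and let the noise be isotropic. For every compact set $\cK$ and every $\kappa>0$, there exist $C,H>0$ such that, for all $h\in(0,H)$ and all bounded Lipschitz functions $\varphi$,
\[
\Err_h(\varphi,\cK)\le C\big(h\Lip(\varphi)+h^{1-\kappa}\|\varphi\|_\infty\big).
\]
\end{theo}

\begin{theo}\label{theo:2}
Let $F$ be a Morse function satisfying Assumption~\ref{ass:F} and let $\sigma$ be any invertible matrix. For every compact set $\cK$, there exist $C,H>0$ such that, for all $h\in(0,H)$ and all bounded Lipschitz functions $\varphi$,
\[
\Err_h(\varphi,\cK)\le Ch\big(\Lip(\varphi)+\|\varphi\|_\infty\big).
\]
\end{theo}

The order two of the strongly convex case is lost, even for smooth test functions.

\begin{propo}\label{propo:sharp}
Let $d=1$ and $\sigma=1$. Let $F$ satisfy Assumption~\ref{ass:F}, with $F(x)=-x^2/2$ on $[-1,1]$. Let $\varphi$ be smooth, equal to $0$ on $(-\infty,-\frac14]$ and to $1$ on $[\frac14,\infty)$. Then $\Err_h(\varphi,[-1,1])\ge ch$ for small $h$.
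\end{propo}

\subsection{A perturbation theorem without mixing}

Let $(P_t)_{t\ge0}$ now be any Markov semigroup on a measurable space, with $P_tf(x)$ jointly measurable in $(t,x)$. A \emph{kernel of rank at most $K$} is an operator $Sf=\sum_{j=1}^K\nu_j(f)s_j$, where the $\nu_j$ are finite signed measures and the $s_j$ are bounded measurable functions.

\begin{theo}\label{theo:3}
Let $T>0$, $Q=P_T$, $n\ge1$ and $\eta,\zeta\ge0$. Assume that a kernel $S$ of rank at most $K$ satisfies $\|Qf-Sf\|_\infty\le\zeta\|f\|_\infty$ for all bounded measurable $f$. Let $(Z_k)_{0\le k\le n}$ be adapted to a filtration $(\mathcal G_k)$. Assume that there are random variables $\zeta_k\ge0$ with $\E[\zeta_k]\le\zeta$ such that, for each such $f$ and each $k<n$, almost surely
\begin{equation}\label{eq:relative}
\big|\E[f(Z_{k+1})|\mathcal G_k]-Qf(Z_k)\big|\le\eta\,Q|f|(Z_k)+\zeta_k\|f\|_\infty .
\end{equation}
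Then, with a universal constant $C$, every bounded measurable $\varphi$ satisfies
\[
\big|\E[\varphi(Z_n)]-\E[Q^n\varphi(Z_0)]\big|\le CK^9(\eta+n^2\zeta)\|\varphi\|_\infty .
\]
\end{theo}

Thus the relative error $\eta$ does not accumulate. The semigroup need not be reversible or ergodic, and $Z$ need not be Markovian.

\subsection{Consequences for the complexity analysis}

Both error estimates extend to $\varphi=F$. Indeed, they apply to $\min(F,R)$, and by Lemma~\ref{lem:moments} below the expectation of $(F-R)_+$ is at most $h$, at all times and for both processes, when $R$ is large. The expected residuals of \eqref{eq:scheme} and \eqref{eq:SDE} therefore differ by ${\rm O}(h^{1-\kappa})$, respectively ${\rm O}(h)$, at every iteration. If the diffusion reaches a given expected residual at a grid time $t$, the scheme reaches it up to this error after $t/h$ iterations, and conversely. This includes times $t$ which are exponentially large in $1/h$.

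For isotropic noise $a=\varsigma^2I_d$, one may also let $N\to\infty$ in Theorem~\ref{theo:1}. The long run expectations of the scheme are then within ${\rm O}(h^{1-\kappa})$ of those of the Gibbs law proportional to $\exp(-2F^h/(h\varsigma^2))$. This determines the weights that the algorithm gives to the components of the set of global minimizers, however degenerate they are.

\section{Auxiliary results on the scheme}\label{sec:aux}

\subsection{Moment bounds}

\begin{lemma}\label{lem:moments}
Let Assumption~\ref{ass:F} hold. For $c_0>0$ small enough, $W=\exp(c_0(F-\min F)/h)$ satisfies
\begin{equation}\label{eq:lyap}
\cL W\le-W+e^{C/h},\qquad \Pi W\le(1-h)W+e^{C/h}.
\end{equation}
Moreover, for each compact set $\cK_1$ there is $A_0>0$ such that $|P_t\varphi(x)-P_t\varphi(x')|\le h\|\varphi\|_\infty$ for all $x,x'\in\cK_1$ and $t\ge\frac12e^{A_0/h}$.
\end{lemma}

\begin{proof}
Since $\langle b^h,\nabla F\rangle\le-\frac12\|\nabla F\|^2$, for small $c_0$ one has
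\begin{equation}\label{eq:LW}
\cL W\le\Big(C-\frac{c_0}{4h}\|\nabla F\|^2\Big)W .
\end{equation}
With $g=\nabla F(X_0)$, Taylor's formula gives $F(X_1)-F(X_0)\le-\frac h2\|g\|^2+h\langle g,\sigma\gamma_1\rangle+Ch^2\|\gamma_1\|^2$. Gaussian integration yields $\Pi W\le\exp(Ch-\frac{c_0}4\|\nabla F\|^2)W$. As $\|\nabla F\|$ is bounded below outside a compact set, \eqref{eq:lyap} follows.

In particular $P_1W\le\frac12W+b$ with $b=e^{C/h}$. The pairs $(x,x')$ with $W(x)+W(x')\le8b$ lie in a compact set independent of $h$. For such a pair, let $\Y^h$ start from $x$. The process $\Y^h(t)+(1-t)(x'-x)$ starts from $x'$, meets $\Y^h$ at time $1$, and solves \eqref{eq:SDE} with an additional drift which is bounded in mean square. By Girsanov's theorem, the relative entropy of $P_1(x,\cdot)$ with respect to $P_1(x',\cdot)$ is at most $C/h$. By the Bretagnolle--Huber inequality, a maximal coupling of these laws succeeds with probability at least $\alpha=\frac12e^{-C/h}$.

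We conclude as in \cite{HM}. Let $D(x,x')=\one_{x\ne x'}\big(1+\frac\alpha{4b}(W(x)+W(x'))\big)$. One step of the maximal coupling multiplies the expectation of $D$ by at most $1-\alpha/2$ for the pairs above, and by at most $1-\alpha/6$ for the others. For $x,x'\in\cK_1$, the total variation distance at time $t$ is thus at most $e^{C/h}(1-\alpha/6)^{\lfloor t\rfloor}$.
\end{proof}

\subsection{Auxiliary process}\label{sec:process}

In this subsection $F$ is smooth and periodic in each coordinate, so all its derivatives are bounded. The general case is reduced to this one in Section~\ref{sec:reduction}.

Set $G_n=h^{-1/2}\sup_{0\le s\le h}\|B(t_n+s)-B(t_n)\|$. The relations
\[
B(t_{n+1})-B(t_n)=h^{1/2}\hat\alpha_n,\qquad\int_{t_n}^{t_{n+1}}(B(s)-B(t_n))\,ds=h^{3/2}\Big(\frac{\hat\alpha_n}2+\frac{\hat\beta_n}{\sqrt{12}}\Big)
\]
define independent standard Gaussian vectors $\hat\alpha_n,\hat\beta_n$, of norm at most $CG_n$. Let $U_0=x_0-h\nabla F(x_0)+\xi''_{-1}$, where $\xi''_{-1}$ is $\cF_0$-measurable, centered and Gaussian with covariance $h^2a/2$. Given $U_n$, put
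\[
M_n=\Big(\frac12-\frac1{\sqrt{12}}\Big)\sigma^{-1}\nabla^2F(U_n)\sigma,\qquad
\begin{pmatrix}\alpha_n\\ \beta_n\end{pmatrix}=\exp\left(h\begin{pmatrix}0&M_n\\-M_n^\star&0\end{pmatrix}\right)\begin{pmatrix}\hat\alpha_n\\ \hat\beta_n\end{pmatrix},
\]
and
\[
\xi_n'=\frac h2\sigma(\alpha_n+\beta_n),\qquad\xi_n''=\frac h2\sigma(\alpha_n-\beta_n),\qquad U_{n+1}=U_n+\xi_n'-h\nabla F(U_n+\xi_n')+\xi_n'' .
\]
The matrix exponential is orthogonal and $\cF_{t_n}$-measurable. Hence all the $\xi'_n,\xi''_n$ are independent centered Gaussian vectors with covariance $h^2a/2$. It follows that $X_{n+1}=U_n+\xi_n'$ is a realization of the scheme \eqref{eq:scheme}.

Let $\hY_n$ solve \eqref{eq:SDE} on $[t_n,t_{n+1}]$ with $\hY_n(t_n)=U_n$, and let $r_n=U_{n+1}-\hY_n(t_{n+1})$.

\begin{lemma}\label{lem:local}
One has $\|r_n\|\le Ch^3(1+G_n^2)$ and $\|\E[r_n|\cF_{t_n}]\|\le Ch^3(\|\nabla F(U_n)\|+h)$.
\end{lemma}

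\begin{proof}
Write $g=\nabla F(U_n)$ and $\mathsf H=\nabla^2F(U_n)$. For $0\le s\le h$,
\[
b^h(\hY_n(t_n+s))=-g+\Big(s-\frac h2\Big)\mathsf Hg-\sqrt h\,\mathsf H\sigma(B(t_n+s)-B(t_n))+{\rm O}(h^2(1+G_n^2)).
\]
The second term has integral zero over $[0,h]$; this is where the modified objective is used. Up to ${\rm O}(h^3(1+G_n^2))$, we obtain
\begin{align*}
\hY_n(t_{n+1})&=U_n-hg+h\sigma\hat\alpha_n-h^2\mathsf H\sigma\big(\hat\alpha_n/2+\hat\beta_n/\sqrt{12}\big),\\
U_{n+1}&=U_n-hg+h\sigma\hat\alpha_n+h^2\sigma M_n\hat\beta_n-\tfrac12h^2\mathsf H\sigma(\hat\alpha_n+\hat\beta_n).
\end{align*}
The right-hand sides agree by the choice of $M_n$.

Let $z=\nabla(a:\nabla^2F)(U_n)$. Taylor's formula gives $\E[U_{n+1}|\cF_{t_n}]=U_n-hg-\frac{h^3}4z+{\rm O}(h^4)$. It\^o's formula gives
\[
\E[\hY_n(t_{n+1})|\cF_{t_n}]=U_n+\Big(hb^h+\frac{h^2}2\cL b^h+\frac{h^3}6\cL^2b^h\Big)(U_n)+{\rm O}(h^4).
\]
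At $U_n$, one has $\cL b^h=\mathsf Hg-\frac h2z+{\rm O}(h\|g\|+h^2)$ and $\cL^2b^h={\rm O}(\|g\|+h)$. The second estimate follows.
\end{proof}

Define $e_0=0$, $e_{n+1}=(1-h)e_n+r_n$, and the auxiliary process
\[
\tY(t)=\hY_n(t)-(1-(t-t_n))e_n,\qquad t\in[t_n,t_{n+1}].
\]
It is continuous, it satisfies $\tY(t_n)=U_n-e_n$, and
\begin{equation}\label{eq:controlled}
d\tY(t)=b^h(\tY(t))\,dt+w(t)\,dt+\sqrt h\,\sigma\,dB(t).
\end{equation}
Here $w=b^h(\hY_n)-b^h(\tY)+e_n$ on $[t_n,t_{n+1})$. This drift is adapted, and $\|w\|\le C\|e_n\|$ on that interval.

\begin{lemma}\label{lem:e}
One has $\E\|e_n\|\le Ch^2$. For every $A>0$, all $n$, and all integers $m\in[h^{-2},h^{-4}]$,
\[
\PP\big(\|e_n\|>C_Ah^2\big)\le e^{-A/h},\qquad\PP\Big(\sum_{i=n}^{n+m-1}\|e_i\|^2>C_Ah^5m\Big)\le e^{-A/h}.
\]
\end{lemma}

\begin{proof}
The first bound follows from $\E\|r_n\|\le Ch^3$. Let $\psi(e)=(h^4+\|e\|^2)^{1/2}$, $q_n=\|e_n\|^2/(h^2\psi(e_n))$ and $g=\nabla F(U_n)$. With $\bar e=(1-h)e_n$, one has
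\[
\psi(\bar e)\le\psi(e_n)-\tfrac12h^3q_n,\qquad\|\nabla\psi(\bar e)\|^2\le\min(1,q_n),\qquad0\le\nabla^2\psi\le h^{-2}I_d .
\]
By Lemma~\ref{lem:local}, the variable $\Delta=h^{-3}(\psi(e_{n+1})-\psi(\bar e))$ satisfies
\[
|\Delta|\le C(1+G_n^2),\qquad|\Delta|\le C(\sqrt{q_n}+h)(1+G_n^4),\qquad\E[\Delta|\cF_{t_n}]\le C\sqrt{q_n}\|g\|+Ch .
\]
Use $e^x\le1+x+x^2e^{|x|}$, the Gaussian tail of $G_n$, and Young's inequality. There is $C_1$ such that, for all small $c>0$,
\[
\E\big[e^{ch^{-3}(\psi(e_{n+1})-\psi(e_n))}\big|\cF_{t_n}\big]\le\exp\big(-cq_n/4+C_1c\|g\|^2+Ch\big).
\]
Next, $F(U_{n+1})-F(U_n)\le-h\|g\|^2+h\langle g,\sigma\alpha_n\rangle+Ch^2(1+G_n^2)$. For small $c$ this gives
\[
\E\big[e^{2C_1c(F(U_{n+1})-F(U_n))/h}\big|\cF_{t_n}\big]\le\exp\big(-C_1c\|g\|^2+Ch\big).
\]
Set $\mathcal H_n=\frac c2h^{-3}\psi(e_n)+C_1ch^{-1}(F(U_n)-\min F)\ge0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:super}
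\E\big[e^{\mathcal H_{n+1}-\mathcal H_n}\big|\cF_{t_n}\big]\le\exp(Ch-cq_n/8).
\end{equation}
If $\|e_n\|\ge h^2$, then $q_n\ge1/2$. Otherwise $\mathcal H_n\le C/h$. Thus $\E[e^{\mathcal H_{n+1}}]\le e^{-c/32}\E[e^{\mathcal H_n}]+e^{C/h}$, and $\sup_n\E[e^{\mathcal H_n}]\le e^{C/h}$. Markov's inequality gives the first tail bound.

Iterating \eqref{eq:super} gives $\E[\exp(\frac c8\sum_{i=n}^{n+m-1}q_i)]\le e^{C/h+Chm}$. Since $hm\ge1/h$, outside an event of probability $e^{-A/h}$ we have both $\sum q_i\le C_Ahm$ and, by a union bound, $\max\psi(e_i)\le C_Ah^2$. It remains to write $\|e_i\|^2=h^2\psi(e_i)q_i$.
\end{proof}

\begin{lemma}\label{lem:girsanov}
Let $A\ge1$ and $T\in h\N\cap[h^{-1},h^{-3}]$. Let $t\le t'\le t+T$ be grid times, and let $f$ be bounded and measurable. Then
\begin{equation}\label{eq:window}
\big|\E[f(\tY(t'))]-\E[P_{t'-t}f(\tY(t))]\big|\le Ch^2\sqrt T\,\|f\|_\infty .
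\end{equation}
Moreover, for a suitable $C_A$, if $\eta=C_Ah^{3/2}\sqrt T\le1$, then
\begin{equation}\label{eq:windowrel}
\big|\E[f(\tY(t'))|\cF_t]-P_{t'-t}f(\tY(t))\big|\le\eta\,P_{t'-t}|f|(\tY(t))+\zeta'\|f\|_\infty,
\end{equation}
where $\zeta'\ge0$ does not depend on $f$ and $\E[\zeta']\le6e^{-A/h}$.
\end{lemma}

\begin{proof}
Let $\vartheta=h^{-1/2}\sigma^{-1}w$. By Lemma~\ref{lem:e}, the event $\Omega_0=\{\int_t^{t+T}\|\vartheta\|^2ds>\beta\}$ has probability at most $e^{-A/h}$ for $\beta=C_Ah^4T$. Switch $w$ off when this integral reaches $\beta$. Denote by $\vartheta'$ the resulting control and by $\Y'$ the corresponding solution of \eqref{eq:controlled} started from $\tY(t)$ at time $t$. Outside $\Omega_0$, the processes $\Y'$ and $\tY$ agree on $[t,t']$. Put
\[
R=\exp\Big(-\int_t^{t'}\langle\vartheta',dB\rangle-\frac12\int_t^{t'}\|\vartheta'\|^2ds\Big).
\]
Girsanov's theorem gives $\E[Rf(\Y'(t'))|\cF_t]=P_{t'-t}f(\tY(t))$. Since $\E[(R-1)^2]\le e^\beta-1$, we obtain \eqref{eq:window}.

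Take $\eta=(32A\beta/h)^{1/2}\le1$, so that $\beta\le\eta/2$. Under both $\PP$ and $R\cdot\PP$, the conditional probability of $\{|\log R|>\eta/2\}$ is at most $2e^{-\eta^2/(32\beta)}=2e^{-A/h}$, by the exponential martingale inequality. Outside this event, $|1-R|\le\eta R$. This proves \eqref{eq:windowrel} with $\zeta'=2\PP(\Omega_0|\cF_t)+4e^{-A/h}$.
\end{proof}

\subsection{Reduction to periodic objective functions}\label{sec:reduction}

\begin{propo}\label{propo:reduction}
Let $F$ satisfy Assumption~\ref{ass:F} and let $\cK$ be compact. There are $A_0>0$ and a ball $\mathcal B$ with the following property. Consider a smooth periodic function equal to $F$ on $\mathcal B$, whose period exceeds twice the diameter of $\mathcal B$. Suppose that its semigroup and its auxiliary process satisfy
\begin{equation}\label{eq:goal}
\big|\E[f(\tY(t))]-\E[P_tf(U_0)]\big|\le\varepsilon(h)\|f\|_\infty
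\end{equation}
for all $x_0$, all continuous periodic $f$ and all grid times $t\le e^{A_0/h}$. Then, for the original objective $F$,
\[
\Err_h(\varphi,\cK)\le C\big(h\Lip(\varphi)+(h+\varepsilon(h))\|\varphi\|_\infty\big).
\]
\end{propo}

\begin{proof}
By \eqref{eq:lyap}, there is a compact set $\cK_1\supset\cK$ such that both processes, started in $\cK$, belong to $\cK_1$ at any given time with probability at least $1-h$. Take $A_0$ from Lemma~\ref{lem:moments}. Apply \eqref{eq:lyap} again, with a union bound for the scheme and Dynkin's formula for the diffusion. This gives a ball $\mathcal B$ which both processes, started in $\cK_1$, leave before time $e^{A_0/h}$ with probability at most $h$.

\emph{Step 1: $x_0\in\cK_1$ and $h\le t_N\le e^{A_0/h}$.} At a cost $Ch\|\varphi\|_\infty$, we may replace $F$ by the periodic function, and $\varphi$ by a periodized cutoff of $\varphi$. Put $t=t_{N-1}$ and $u=P_t\varphi$. Since $X_N-\tY(t)=\xi'_{N-1}+e_{N-1}$, we have
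\[
|\E[\varphi(X_N)]-\E[u(U_0)]|\le Ch\Lip(\varphi)+\varepsilon(h)\|\varphi\|_\infty,\qquad\E[\varphi(\Y^h(t_N))]=\E[u(\Y^h(h))].
\]
Both $U_0$ and $\Y^h(h)$ differ from $x_0-h\nabla F(x_0)$ by a vector whose mean and second moment are ${\rm O}(h^2)$. If $t\le1$, then $\Lip(u)\le C\Lip(\varphi)$. If $t\ge1$, the Bismut--Elworthy--Li estimates \cite{EL} give $\|\nabla^ju\|_\infty\le Ch^{-j/2}\|\varphi\|_\infty$ for $j=1,2$. Indeed, in the variable $x/\sqrt h$ the diffusion coefficient is $\sigma$, and the first two derivatives of the drift are bounded uniformly in $h$. In both cases,
\[
|\E[u(U_0)]-\E[u(\Y^h(h))]|\le Ch(\Lip(\varphi)+\|\varphi\|_\infty).
\]

\emph{Step 2: $x_0\in\cK$ and $N>N_0=\lfloor e^{A_0/h}/h\rfloor$.} Apply the Markov property at time $t_{N-N_0}$. By Step 1, the choice of $\cK_1$ and Lemma~\ref{lem:moments}, both expectations are within the required error of $P_{t_{N_0}}\varphi(x_0)$.
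\end{proof}

\subsection{Finite dimensional families of test functions}

We use the following \emph{piercing property}. If a family of compact subintervals of a bounded interval contains no $K+1$ pairwise disjoint members, then some set of $K$ points meets every member. For finite families, choose the smallest right endpoint and proceed by induction. The general case follows by compactness.

The next lemma passes from fixed test functions to time dependent ones.

\begin{lemma}\label{lem:moving}
Let $\cV$ be a space of bounded real functions, of dimension at most $K$.

\emph{(i)} There are points $x_1,\dots,x_K$ such that $\|v\|_\infty\le2\sum_j|v(x_j)|$ for all $v\in\cV$.

\emph{(ii)} Let $\mathsf N$ and $\Gamma_s$, $0\le s\le t$, be seminorms on $\cV$, measurable in $s$. Assume that, for all $v\in\cV$ and all intervals $J\subset[0,t]$,
\[
\int_J\Gamma_s(v)\,ds\le M\big(\|v\|_\infty+|J|\,\mathsf N(v)\big).
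\]
Let $s\mapsto v_s\in\cV$ be measurable, with $\|v_s\|_\infty\le2$ and $\mathsf N(v_s)\le b(s)$ for a nonincreasing function $b$. Then
\[
\int_0^t\Gamma_s(v_s)\,ds\le2K^{3/2}M\Big(2+\int_0^tb(s)\,ds\Big).
\]
\end{lemma}

\begin{proof}
For (i), evaluate a basis of $\cV$ at points for which the absolute value of the determinant is at least half of its supremum, and use Cramer's rule.

For (ii), John's theorem provides Euclidean seminorms with $\|v\|_\infty\le|v|_0\le\sqrt K\|v\|_\infty$ and $\mathsf N(v)\le|v|_1\le\sqrt K\mathsf N(v)$. Take a basis $(f_j)$ which is orthonormal for the first and orthogonal for the second. Put $\lambda_j=|f_j|_1$ and write $v_s=\sum_jc_j(s)f_j$. Then $|c_j(s)|\le2\sqrt K$ and $\lambda_j|c_j(s)|\le\sqrt Kb(s)$.

For each $j$, cut $[0,t]$ into consecutive intervals of length $1/\lambda_j$, the last one being possibly shorter. On each of them, $\int\Gamma_s(f_j)\,ds\le2M$. On each interval except the first, $|c_j|$ is at most $\sqrt K$ times the integral of $b$ over the preceding interval. Sum over the intervals and over $j$.
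\end{proof}

\section{Proof of Theorem~\ref{theo:1}}\label{sec:proof1}

Take $A_0$ and $\mathcal B$ from Proposition~\ref{propo:reduction}, and let $F$ now denote a smooth periodic extension, viewed on a torus $\T$. Let $a=\varsigma^2I_d$, and set
\[
\epsilon=h\varsigma^2/2,\qquad\Phi=F^h/\epsilon,\qquad d\pi=e^{-\Phi}dx,\qquad L=\Delta-\nabla\Phi\cdot\nabla .
\]
Then $\cL=\epsilon L$, and $L$ is self-adjoint in $L^2(\pi)$. Each $\cC^k$ norm of $\Phi$ is ${\rm O}(1/h)$. Fix $\kappa\in(0,1/8)$ and write
\[
K=\lfloor h^{-\kappa}\rfloor,\qquad\ell=|\log h|,\qquad q=10(d+1).
\]
We shall prove \eqref{eq:goal} with $\varepsilon(h)=ChK^8$. By It\^o's formula, the error is the time integral of $\E\langle w,\nabla P_sf\rangle$, and $w$ is of size $h^2$. The task is to bound the time integral of the gradient by about $1/h$. We first establish a Poincar\'e inequality up to $K$ exceptional modes, and then deduce the gradient bound.

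\subsection{A weighted Poincar\'e inequality}

The following statement is proved in Appendix~\ref{app:poly}.

\begin{lemma}\label{lem:poly}
For all $d,k$ there is $C$ with the following property. Let $0<\delta<1/3$ and $m=C|\log\delta|^{d+1}$. Let $p$ be a polynomial of degree at most $k$ with $|p|\le1/\delta$ on $(0,1)^d$. There are a set $\cN$ with $|\cN|\le\delta$, a nonempty set $\cE\subset[\inf p,\sup p]$ of at most $m$ points, and at most $m$ linear forms, such that every Lipschitz function $f$ in their common kernel satisfies
\[
\int_{(0,1)^d\setminus\cN}(1+\dist(p,\cE))^2f^2e^{-p}\,dx\le m\int_{(0,1)^d}\|\nabla f\|^2e^{-p}\,dx .
\]
\end{lemma}

The H\"older and Sobolev inequalities, applied to $fe^{-\Phi/2}$, give for every measurable $A\subset\T$
\begin{equation}\label{eq:sobolev}
\int_Af^2d\pi\le C|A|^{\frac1{d+1}}\int\big(\|\nabla f\|^2+h^{-2}f^2\big)d\pi .
\end{equation}

\begin{lemma}\label{lem:hardy}
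There are a nonempty set $\cE\subset[-C/h,C/h]$ of at most $K$ points and $K$ linear forms such that, with $\omega=1+\dist(\cdot,\cE)$, every Lipschitz function in their common kernel satisfies
\begin{equation}\label{eq:hardy}
\int\omega(\Phi)^2f^2d\pi\le K\int\|\nabla f\|^2d\pi .
\end{equation}
\end{lemma}

\begin{proof}
Choose $k>d/\kappa$ and cut $\T$ into at most $Ch^{-d/k}$ cubes of side at most $h^{1/k}$. On each cube, $\Phi$ differs from a Taylor polynomial of degree $k-1$ by at most $C$. Rescale the cube and apply Lemma~\ref{lem:poly} with $\delta=h^q$. In total there are at most $Ch^{-d/k}\ell^{d+1}\le K$ forms and points. The exceptional set $\cN$ has volume at most $Ch^q$, and on the common kernel
\[
\int_{\T\setminus\cN}\omega(\Phi)^2f^2d\pi\le C\ell^{d+1}\int\|\nabla f\|^2d\pi .
\]
Since $\omega(\Phi)\le C/h$, inequality \eqref{eq:sobolev} bounds the integral over $\cN$ by $Ch^6\int(\|\nabla f\|^2+f^2)d\pi$. The last term is absorbed because $\omega\ge1$.
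\end{proof}

\subsection{Integrated gradient estimates}

For $\lambda>0$, let $G=(\lambda-L)^{-1}$. For $u\in\cC^2(\T)$, let $[u]=\|u\|_\infty+\|G|Lu|\|_\infty$.

\begin{propo}\label{propo:gradient}
For all $\lambda\ge e^{-A_0/h}$ and $u\in\cC^2(\T)$, one has $\big\|G(\|\nabla u\|)\big\|_\infty\le K^4[u]$.
\end{propo}

\begin{proof}
Assume $[u]\le1$. Let $f_*>0$ be smooth with $\int f_*d\pi=1$. Put $v=Gf_*>0$ and $d\rho=v\,d\pi$, so that $\rho(\T)=1/\lambda$. By self-adjointness, it suffices to show that $\int\|\nabla u\|d\rho\le K^4$ for every such $f_*$.

\emph{Step 1: energy between two levels.} For every bounded interval $I$ of positive length,
\begin{equation}\label{eq:levels}
\int_{\{u\in I\}}\|\nabla u\|^2d\rho\le3|I|,\qquad\int_{\{v\in I\}}\|\nabla v\|^2d\pi\le|I| .
\end{equation}
For the first bound, take a convex $\cC^2$ function $\theta$ with $\theta(0)=0$, $|\theta'|\le|I|$ and $\theta''\ge1$ on $I$. Then
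\[
\int\theta''(u)\|\nabla u\|^2d\rho=\int\theta(u)(\lambda v-f_*)\,d\pi-\int\theta'(u)Lu\,d\rho\le3|I| .
\]
For the second, test $-Lv\le f_*$ against the function $x\mapsto|I\cap(0,v(x))|$.

Let $\chi(y)=\min(1,(2-|y|)_+)$. For $j\in\mathbb Z$, $|y|\le1$ and $0<r\le1$, define
\[
f_j=e^{j/2}\chi(\log v-j),\qquad f_{j,y,r}=\sqrt r\,f_j\,\chi\big((u-y)/r\big).
\]
By \eqref{eq:levels}, each of these functions satisfies $\int\|\nabla f\|^2d\pi\le C$.

\emph{Step 2: good functions.} Call one of these functions good if it satisfies \eqref{eq:hardy}, and bad otherwise. A family whose pairwise products vanish contains at most $K$ bad functions. Otherwise a nontrivial combination of $K+1$ of them would lie in the kernel of Lemma~\ref{lem:hardy}. It would violate \eqref{eq:hardy}, since both sides are additive over such a family.

Let $f$ be good, and suppose that $f^2=e^E$ on a set $A$, where $|E|\le C/h$. We claim that
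\begin{equation}\label{eq:good}
e^E\pi(A)\le CK\ell^2\omega(E)^{-2}.
\end{equation}
Split $A$ into three parts. Where $|\Phi-E|\le q\ell$, one has $\omega(E)\le C\ell\omega(\Phi)$, and \eqref{eq:hardy} applies. The part where $\Phi>E+q\ell$ contributes at most $Ch^q$. The part where $\Phi<E-q\ell$ has volume at most $h^q\int f^2d\pi\le CKh^q$, so by \eqref{eq:sobolev} it contributes at most $CK^2h^8$. Since $\omega(E)\le C/h$, this proves \eqref{eq:good}. We also note that
\begin{equation}\label{eq:sums}
\sum_{E\in\mathbb Z}\omega(E)^{-2}\le CK,\qquad\sum_{E\in\mathbb Z,\ |E|\le C/h}\omega(E)^{-1}\le CK\ell .
\end{equation}

\emph{Step 3: most levels of $v$ have little mass.} Let $D_j=\{j\le\log v<j+1\}$, and let $M$ be a large constant. The union of the $D_j$ with $j<-M/h$ has $\rho$-mass at most $e^{1-M/h}\pi(\T)\le1$. The union $A$ of those with $j>M/h$ has volume at most $e^{(A_0+C-M)/h}$. Girsanov's theorem and the Cauchy--Schwarz inequality give
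\begin{equation}\label{eq:smoothing}
\|P_1f\|_\infty\le e^{C/h}\|f\|_{L^2(dx)} .
\end{equation}
Since $G=\int_0^\infty e^{-\lambda s}P_{s/\epsilon}\,ds$, it follows that $\rho(A)\le\|G\one_A\|_\infty\le\epsilon+\lambda^{-1}e^{C/h}|A|^{1/2}\le1$ if $M$ is large.

Now let $|j|\le M/h$. On $D_j$ we have $f_j^2=e^j$. By \eqref{eq:good} and \eqref{eq:sums}, the $D_j$ for which $f_j$ is good have total $\rho$-mass at most $CK^2\ell^2$. By the Cauchy--Schwarz inequality and \eqref{eq:levels}, all the levels considered so far contribute at most $CK\ell$ to $\int\|\nabla u\|d\rho$. As $f_jf_{j'}=0$ for $|j-j'|\ge4$, at most $4K$ indices $j$ remain.

\emph{Step 4: the remaining levels.} Fix one of these indices. Among the intervals $[y-2r,y+2r]$ for which $f_{j,y,r}$ is bad, no $K+1$ are pairwise disjoint. They are therefore pierced by $K$ points. Add the point $0$ and call the resulting set $\cC$.

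Let $1\le i\le i_0=\lceil A_0/h\rceil$ and $r=e^{-i}$. The set $\{y\in[-1,1]:3r<\dist(y,\cC)\le3er\}$ is covered by at most $CK$ intervals $[y-r,y+r]$ with centers in that set. For each of them $f_{j,y,r}$ is good, and its square equals $e^{j-i}$ on $A=D_j\cap\{|u-y|\le r\}$. By \eqref{eq:levels} and \eqref{eq:good},
\[
\int_A\|\nabla u\|d\rho\le C\sqrt{r\rho(A)}\le C\sqrt K\,\ell\,\omega(j-i)^{-1}.
\]
The sum over these intervals and over $i$ is at most $CK^{5/2}\ell^2$, by \eqref{eq:sums}. On the rest of $D_j$, one has $\dist(u,\cC)\le3e^{-i_0}$. By \eqref{eq:levels}, this part contributes at most $C(Ke^{-i_0}/\lambda)^{1/2}\le C\sqrt K$.

Summing over the $4K$ indices gives $\int\|\nabla u\|d\rho\le CK^{7/2}\ell^2\le K^4$ for small $h$.
\end{proof}

The estimate is stable under a small adapted drift.

\begin{lemma}\label{lem:robust}
Let $\Y'$ solve \eqref{eq:controlled} with an adapted drift $w'$ such that $\|w'\|\le C_1h^2$, for a fixed $C_1$. For $u\in\cC^2(\T)$ and every time interval $J$ with $|J|\le e^{A_0/h}$,
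\[
\E\int_J\|\nabla u(\Y'(s))\|\,ds\le4\epsilon^{-1}K^4\big(\|u\|_\infty+|J|\,\|\cL u\|_\infty\big).
\]
\end{lemma}

\begin{proof}
Let $\lambda=1/(\epsilon|J|)$ and $\delta=C_1h^2/\epsilon={\rm O}(h)$. The equation
\[
\lambda V-LV=\|\nabla u\|+\delta\|\nabla V\|
\]
has a solution $V\in\cC^2(\T)$ with $V\ge0$. This follows from the maximum principle, elliptic regularity and the Leray--Schauder theorem \cite{GT}, since the nonlinearity is globally Lipschitz. The equation gives $G|LV|\le\lambda GV+V$, hence $[V]\le3\|V\|_\infty$. Proposition~\ref{propo:gradient} yields $\|V\|_\infty\le K^4([u]+3\delta\|V\|_\infty)$. As $K^4\delta\to0$, we get
\[
\|V\|_\infty\le2K^4[u]\le2K^4(\|u\|_\infty+|J|\,\|\cL u\|_\infty).
\]
Finally, $\cL V+\langle w',\nabla V\rangle\le\epsilon(\lambda V-\|\nabla u\|)$. It\^o's formula gives $\epsilon\,\E\int_J\|\nabla u(\Y')\|\,ds\le2\|V\|_\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:1}}

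Let $\|f\|_\infty\le1$. Let $\cV$ be the span of the first $K$ eigenfunctions of $-L$, and let $\bar f$ be the projection of $f$ on $\cV$ in $L^2(\pi)$. By Lemma~\ref{lem:hardy} and the min-max principle, the next eigenvalue is at least $1/K$. With \eqref{eq:smoothing}, this gives
\[
\|P_s(f-\bar f)\|_\infty\le e^{C/h-\epsilon(s-1)/K}\le h\qquad\text{for }s\ge T,
\]
where $T$ is a grid time with $h^{-1}\le T\le CKh^{-2}$.

If $t\le T$, then \eqref{eq:window} gives \eqref{eq:goal} with error $Ch\sqrt K$. Suppose that $T<t\le e^{A_0/h}$, and set $t'=t-T$ and $v_s=P_{T+s}\bar f\in\cV$. Let $\Y'$ solve \eqref{eq:controlled} from $U_0$ with the drift $w'=w\one_{\|w\|\le C_1h^2}$. By Lemma~\ref{lem:e} with $A=A_0+1$, we may choose $C_1$ so that $\Y'=\tY$ on $[0,t]$ with probability at least $1-h$. Using \eqref{eq:window} on $[t',t]$, we obtain
\[
\big|\E[f(\tY(t))]-\E[P_tf(U_0)]\big|\le Ch\sqrt K+\big|\E[v_0(\Y'(t'))]-\E[v_{t'}(U_0)]\big| .
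\]
Since $\partial_sv_s=\cL v_s$, It\^o's formula bounds the last term by
\[
C_1h^2\int_0^{t'}\Gamma_s(v_s)\,ds,\qquad\text{where }\Gamma_s(v)=\E\|\nabla v(\Y'(t'-s))\| .
\]

By Lemma~\ref{lem:robust}, Lemma~\ref{lem:moving}(ii) applies with $\mathsf N(v)=\|\cL v\|_\infty$ and $M=4K^4/\epsilon$. The function $b(s)=\|\cL v_s\|_\infty=\|P_s\cL v_0\|_\infty$ is nonincreasing. For fixed $x$, the derivative $\partial_sv_s(x)$ is a sum of at most $K$ real exponentials, so it changes sign at most $K-1$ times. As $|v_s|\le2$, the total variation of $s\mapsto v_s(x)$ is at most $4K$. Lemma~\ref{lem:moving}(i) then gives $\int_0^\infty b(s)\,ds\le8K^2$.

Hence $\int_0^{t'}\Gamma_s(v_s)\,ds\le CK^8/h$, and \eqref{eq:goal} holds with $\varepsilon(h)=Ch^{1-8\kappa}$. Since $\kappa$ is arbitrary, Proposition~\ref{propo:reduction} completes the proof. \qed

\section{Proof of Theorem~\ref{theo:2}}\label{sec:proof2}

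Take $A_0$ and $\mathcal B$ from Proposition~\ref{propo:reduction}. By a standard application of Sard's theorem, a perturbation outside $\mathcal B$ makes the periodic extension a Morse function on the torus $\T$. We denote it again by $F$. We show that its semigroup is exponentially close to a kernel of bounded rank at times of order $1/h$, and then apply Theorem~\ref{theo:3}.

\subsection{Approximation of the semigroup by kernels of bounded rank}

\begin{lemma}\label{lem:rank}
There are constants $K$ and $C$, independent of $h$, such that for each $T\ge2$ some kernel $S$ of rank at most $K$ satisfies $\|P_Tf-Sf\|_\infty\le e^{C/h-T}\|f\|_\infty$.
\end{lemma}

\begin{proof}
Inequalities \eqref{eq:LW} and \eqref{eq:smoothing} hold on $\T$ for any invertible $\sigma$. In $L^2(dx)$, consider
\[
\mathcal Af=W^{-1}\cL(Wf)=\frac h2a:\nabla^2f+\langle b^h+c_0a\nabla F,\nabla f\rangle+\frac{\cL W}Wf .
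\]
Integration by parts and \eqref{eq:LW} give
\[
\int f\mathcal Af\,dx\le C_2\int f^2dx-c_2\int\big(h\|\nabla f\|^2+h^{-1}\|\nabla F\|^2f^2\big)dx .
\]
Let $E=(C_2+2)/c_2$, and cut $\T$ into cubes of side between $\frac12\sqrt{h/E}$ and $\sqrt{h/E}$. Since $F$ is a Morse function, the number of cubes meeting $\{\|\nabla F\|^2<Eh\}$ is bounded by a constant $K_0$. If $f$ has mean zero on each of these cubes, the Poincar\'e inequality gives $\int f\mathcal Af\,dx\le-2\int f^2dx$.

Let $K=\lceil(C_2+2)K_0\rceil$. On any $K$-dimensional space of smooth functions, the trace of this quadratic form is at most $C_2K_0-2(K-K_0)\le-K$. By Liouville's formula, the logarithmic derivative of a $K$-dimensional volume transported by $e^{t\mathcal A}$ is such a trace. So the product of the first $K$ singular values of $e^{t\mathcal A}$ is at most $e^{-Kt}$. In particular, $e^{t\mathcal A}$ is within $e^{-t}$ of an operator $S_t$ of rank at most $K$. Since $P_t=We^{t\mathcal A}W^{-1}$ and $1\le W\le e^{C/h}$, the kernel $S=P_1WS_{T-1}W^{-1}$ has the required property by \eqref{eq:smoothing}.
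\end{proof}

\subsection{Proof of Theorem~\ref{theo:2}}

Let $A=2A_0+1$. Choose a grid time $T\in[1/h,C/h]$ for which the error in Lemma~\ref{lem:rank} is at most $e^{-A/h}$. Write a grid time $t\le e^{A_0/h}$ as $t=t'+nT$ with $0\le t'<T$.

By \eqref{eq:windowrel}, the process $Z_k=\tY(t'+kT)$ satisfies the hypotheses of Theorem~\ref{theo:3} with $\eta=Ch$ and $\zeta=6e^{-A/h}$. Since $n^2\zeta\le6e^{-1/h}$, we get
\[
\big|\E[f(\tY(t))]-\E[P_{nT}f(\tY(t'))]\big|\le Ch\|f\|_\infty .
\]
Applying \eqref{eq:window} to $P_{nT}f$ on $[0,t']$ yields \eqref{eq:goal} with $\varepsilon(h)=Ch$. Proposition~\ref{propo:reduction} completes the proof. \qed

\subsection{Proof of Proposition~\ref{propo:sharp}}

Take $x_0=\sqrt h$ and $N=\lceil h^{-2}\rceil$. Until they leave $(-1,1)$, the two processes agree with the linear processes
\[
\bar X_{n+1}=(1+h)\bar X_n+h\gamma_{n+1},\qquad d\bar Y=(1-h/2)\bar Y\,dt+\sqrt h\,dB .
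\]
At time $t_N$ these have standard deviation at least $e^{c/h}$. They have therefore left $(-1,1)$, except with probability ${\rm O}(e^{-c/h})$.

Let $\chi(x)=e^{-x/(8h)}$. For $x\ge1/4$, one has $\Pi\chi\le\chi+e^{-1/(10h)}$ and $\cL\chi\le e^{-1/(10h)}$. On $[1/4,1]$ this follows from the explicit drift, and on $[1,\infty)$ from $|F'(x)|\le Cx$. The same inequalities hold for the linear processes. By optional stopping and the symmetric argument on the left, the probability that one of the four processes passes from $[1,\infty)$ to $(-\infty,1/4]$, or from $(-\infty,-1]$ to $[-1/4,\infty)$, before time $t_N$ is ${\rm O}(e^{-c/h})$.

Up to such errors, the two expectations are thus $\PP(\bar X_N>0)$ and $\PP(\bar Y(t_N)>0)$. The Gaussian variables $(1+h)^{-N}\bar X_N$ and $e^{-(1-h/2)t_N}\bar Y(t_N)$ have mean $\sqrt h$. Their variances are $h/(2+h)$ and $h/(2-h)$, up to exponentially small terms. The difference of the expectations is therefore
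\[
\PP\big(\sqrt{2-h}<\gamma_1<\sqrt{2+h}\big)+{\rm O}(e^{-c/h})\ge ch.
\]
This proves the proposition. \qed

\appendix

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

The complexity of a semialgebraic set bounds the number and the degrees of the polynomials which define it; their coefficients are arbitrary. The complexity of a map is that of its graph. Boolean operations, projections, composition and differentiation preserve bounded complexity. Write $I=(0,1)$. By cell decomposition, a subset of $I^m$ of bounded complexity is, up to a null set, a union of boundedly many bands $\{x'\in D,\ g_1(x')<x_m<g_2(x')\}$ of bounded complexity.

A basic cell is a product of copies of $I$ and of $\{0\}$. A map on a basic cell is \emph{cellular} if its $i$-th component depends only on the first $i$ variables and is strictly increasing in the $i$-th one. Cellular maps are injective. We use the Yomdin--Gromov lemma in the cellular form of \cite{BN}, which is uniform in semialgebraic families:

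\smallskip
\emph{Let $X\subset I^m$ and $g:X\to[0,1]^j$ be semialgebraic. Then $X$ is the union of the images of at most $C$ semialgebraic cellular $\cC^1$ maps $\phi$, defined on basic cells with $m$ factors. Their complexities, and the differentials of $\phi$ and $g\circ\phi$, are bounded by $C$. The constant depends only on $m$, $j$ and the complexities of $X$ and $g$.}
\smallskip

Put $\Lambda=|\log\delta|$.

\emph{Step 1: charts with almost constant density.} Let $\varrho:I^m\to[0,C]$ have bounded complexity. We claim that there are at most $C\Lambda^m$ cellular $\cC^1$ maps $\Psi:I^m\to I^m$, with bounded complexities and differentials, such that:
\begin{itemize}
\item each function $(\varrho\circ\Psi)\det D\Psi$ is positive and varies by a factor at most $2^m$;
\item the integral of $\varrho$ outside the union of the images is at most $\delta$.
\end{itemize}
The case $m=0$ is trivial. For $m\ge1$, discard $\{\varrho\le\delta/2\}$ and split the rest according to the dyadic value of $\varrho$. This gives at most $C\Lambda$ bands. For each band, parametrize $(g_1,g_2)$ on its base. Keep the maps $\phi$ defined on $I^{m-1}$, since the others have null images. Apply the induction hypothesis to
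\[
\varrho'=\big((g_2-g_1)\circ\phi\big)\det D\phi,
\]
with $c\delta^2$ in place of $\delta$. For each resulting map $\Psi'$, write $x'=\phi(\Psi'(y'))$ and set
\[
\Psi(y',y_m)=\big(x',\ g_1(x')+y_m(g_2(x')-g_1(x'))\big).
\]
Then $\det D\Psi=(\varrho'\circ\Psi')\det D\Psi'$, which gives the first property. The uncovered part of the bands has volume at most $Cc\Lambda\delta^2$, which gives the second one for small $c$.

\emph{Step 2: making $p$ depend on one variable.} Parametrize the graph
\[
\{(\tfrac12+\tfrac\delta4p(x),\,x):x\in I^d\}\subset I^{d+1}.
\]
Keep the basic cells of dimension $d$, remove their trivial factor, and drop the first component of the maps. We obtain boundedly many injective maps $\phi:I^d\to I^d$ with bounded differentials, whose images cover $I^d$ up to a null set. Each $p\circ\phi$ is a nondecreasing function of the first variable alone, with derivative at most $C/\delta$. It is constant when the trivial factor is the first one.

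Apply Step 1 to $\varrho=|\det D\phi|$, with $\delta/C$ in place of $\delta$. The maps $\Xi=\phi\circ\Psi$, at most $C\Lambda^d$ in number, cover $I^d$ outside a set $\cN$ of volume at most $\delta$. Each is injective, has a bounded differential, and has a nonzero Jacobian which varies by a bounded factor. Moreover $p\circ\Xi(y)=\theta(y_1)$ with $0\le\theta'\le C/\delta$. Cut $I$ into at most $C\Lambda$ intervals $J$ on each of which either $\theta'\le1$, or $s\le\theta'\le2s$ for some $s\ge1$.

\emph{Step 3: the inequality on one piece.} Consider $J\times I^{d-1}$ with the weight $e^{-\theta(y_1)}$. Since $\theta$ is nondecreasing, every Lipschitz function $g$ on $J$ satisfies
\[
|g(y_1)-g(\inf J)|^2e^{-\theta(y_1)}\le\int_J|g'|^2e^{-\theta}.
\]
The Poincar\'e constant on $J$ is thus at most $1$, and by tensorization so is the one on $J\times I^{d-1}$.

Let $\theta_0=\inf_J\theta$ and $\tau=y_1-\inf J$. If $s\le\theta'\le2s$, the inequality $\int_J(\tau^2g^2e^{-\theta})'\ge0$ gives
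\[
s\int_J\tau^2g^2e^{-\theta}\le2\int_J\tau|g|(|g|+|g'|)e^{-\theta}.
\]
The Cauchy--Schwarz inequality and the bound $\theta-\theta_0\le2s\tau$ yield
\[
\int_J(\theta-\theta_0)^2g^2e^{-\theta}\le C\int_J(g^2+|g'|^2)e^{-\theta}.
\]
This is also true when $\theta'\le1$. Consequently, every Lipschitz $g$ with weighted mean zero on $J\times I^{d-1}$ satisfies
\[
\int(1+\theta-\theta_0)^2g^2e^{-\theta}\le C\int\|\nabla g\|^2e^{-\theta}.
\]

Take as linear forms the weighted means of $f\circ\Xi$ on the pieces, and let $\cE$ be the set of all the values $\theta_0$. Apply the last inequality to $g=f\circ\Xi$, change variables, and sum over the at most $C\Lambda^{d+1}$ pieces. \qed

\section{Proof of Theorem~\ref{theo:3}}\label{app:markov}

In this appendix $\|\cdot\|$ is the supremum norm and all constants are universal. We may assume that $T=1$ and $\|\varphi\|\le1$. We may also assume that $K^9(\eta+n^2\zeta)$ is smaller than any prescribed universal constant, since otherwise the result is trivial. Define
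\[
\Gamma u(x)=\int|u(y)-Qu(x)|\,Q(x,dy).
\]
This is a seminorm in $u$, and $\Gamma u\le2Q|u-c|$ for every real $c$. Apply \eqref{eq:relative} to $f-c$ for all rational $c$, and let $c$ tend to $Qf(Z_k)$. This gives
\begin{equation}\label{eq:gamma}
\big|\E[f(Z_{k+1})]-\E[Qf(Z_k)]\big|\le\eta\,\E[\Gamma f(Z_k)]+2\zeta\|f\| .
\end{equation}

\emph{Step 1: a counting principle.} Let $g\ge0$ be bounded, let $\mu_1,\dots,\mu_m$ be probability measures, and let $A_1,\dots,A_m$ be disjoint sets. If
\[
\mu_iQg>5\zeta\|g\|\quad\text{and}\quad\mu_iQ(g\one_{A_i})\ge\tfrac35\mu_iQg\qquad\text{for all }i,
\]
then $m\le K$. Indeed, each row of the matrix $(\mu_iS(g\one_{A_j}))_{i,j}$ differs from the corresponding row for $Q$ by at most $\zeta\|g\|$ in $\ell^1$ norm. This matrix is therefore strictly diagonally dominant, while its rank is at most $K$.

\emph{Step 2: a fixed test function.} For $0\le k_1\le k_2\le n$ and bounded real $u$, we prove
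\begin{equation}\label{eq:static}
\Sigma:=\sum_{k_1\le k<k_2}\E[\Gamma u(Z_k)]\le CK^2\big(\|u\|+(k_2-k_1)\|u-Qu\|\big).
\end{equation}
Assume $\|u\|=1$, and set
\[
\Lambda_c=Q|u-c|-|Qu-c|=2\min\big(Q(u-c)_+,\,Q(c-u)_+\big).
\]
We first find a set $\cC\subset[-1,1]$ of at most $2K^2$ points such that
\begin{equation}\label{eq:pierce}
\Gamma u\le100\sum_{c\in\cC}\Lambda_c+40\zeta .
\end{equation}

For $g\ge0$ and $x$ with $Qg(x)>5\zeta\|g\|$, let $I_g(x)$ be the set of $c$ such that both $Q(g\one_{u\le c})(x)$ and $Q(g\one_{u\ge c})(x)$ are at least $\frac15Qg(x)$. It is a compact interval, and $Q(g\one_{u\in I_g(x)})(x)\ge\frac35Qg(x)$. By Step 1 and the piercing property, a set $\cC_g\subset[-1,1]$ of at most $K$ points meets all these intervals. Let $\cC$ consist of the midpoints $(c+c')/2$, where $c\in\cC_{\one}$, $c'\in\cC_g$, and $g$ is $(u-c)_+$ or $(c-u)_+$.

Fix $x$ and choose $c\in\cC_{\one}\cap I_{\one}(x)$. By symmetry, suppose that $g=(u-c)_+$ satisfies $m:=Qg(x)\ge Q(c-u)_+(x)$. Then $\Gamma u(x)\le4m$, which settles the case $m\le10\zeta$. Otherwise choose $c'\in\cC_g\cap I_g(x)$, and put $c''=(c+c')/2$. The inequality $Q(g\one_{u\le c'})(x)\ge m/5$ implies $c'-c\ge m/5$. Hence
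\[
Q(c''-u)_+(x)\ge\frac{c'-c}2Q\one_{u\le c}(x)\ge\frac m{50},\qquad Q(u-c'')_+(x)\ge\frac12Q(g\one_{u\ge c'})(x)\ge\frac m{10}.
\]
Thus $\Lambda_{c''}(x)\ge m/25$, and \eqref{eq:pierce} follows.

For $f=|u-c|$ with $c\in\cC$, one has $\Lambda_c\le Qf-f+\|u-Qu\|$ and $\Gamma f\le2\Gamma u$. Summing \eqref{eq:gamma} over $k$ and using \eqref{eq:pierce}, we obtain
\[
\Sigma\le200K^2\big(2+2\eta\Sigma+4n\zeta+(k_2-k_1)\|u-Qu\|\big)+40n\zeta .
\]
Since $K^2\eta$ and $n\zeta$ are small, this proves \eqref{eq:static}.

\emph{Step 3: a resolvent bound.} We show that, for complex $u$ with $\|u\|=1$ and $0<|\theta|\le\pi$,
\begin{equation}\label{eq:rotation}
\delta:=\|Qu-e^{i\theta}u\|\ge c_3|\theta|K^{-3}.
\end{equation}
Suppose that this fails, with $c_3$ small. Choose $x$ with $|u(x)|\ge3/4$, and let $f(t)=e^{-i\theta t}P_tu(x)$. Then $|f(t+1)-f(t)|\le\delta$. Let $\tilde f$ be the $1$-periodic function equal to $f$ on $[0,1)$. The kernel
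\[
A(s,t)=e^{-i\theta(2+s-t)}P_sSP_{1-t}u(x),\qquad0<s,t<1,
\]
has rank at most $K$ and satisfies $|A(s,t)-\tilde f(s-t)|\le\zeta+2\delta\le1/(4K)$. Its trace $\int_0^1A(s,s)\,ds$ has modulus at least $1/2$, so its norm on $L^2(0,1)$ is at least $1/(2K)$. Convolution by $\tilde f$ thus has norm at least $1/(4K)$, and so does some Fourier coefficient of $\tilde f$. In other words, for some $\omega\in\theta+2\pi\mathbb Z$, the function
\[
v=\int_0^1e^{-i\omega t}P_tu\,dt
\]
has norm at least $1/(4K)$. Note that $|\omega|\ge|\theta|$, and that
\[
e^{-i\omega s}P_sv-v=\int_0^se^{-i\omega t}P_t(e^{-i\theta}Qu-u)\,dt
\]
has norm at most $s\delta$.

Multiply $v$ by a complex number so that $\|v\|=1$ and $v(y)\ge1-c_3K^{-2}$ at some point $y$. For $s\le1+2\pi/|\omega|\le3\pi/|\theta|$, we get
\[
P_s\big(|v-e^{i\omega s}|^2\big)(y)\le2-2\,{\rm Re}\big(e^{-i\omega s}P_sv(y)\big)\le Cc_3K^{-2}.
\]
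Choose $s_0,\dots,s_K\in[1,1+2\pi/|\omega|]$ such that the $e^{i\omega s_j}$ are the $(K+1)$-th roots of unity. The sets $A_j=\{|v-e^{i\omega s_j}|<1/K\}$ are disjoint, and $P_{s_j}(y,A_j)\ge3/5$ if $c_3$ is small. This contradicts Step 1 with $g=1$ and $\mu_j=P_{s_j-1}(y,\cdot)$. So \eqref{eq:rotation} holds.

For $z=re^{-i\theta}$ with $r<1$ and $\|u\|=1$, the norm $\|u-zQu\|$ is at least $1-r$, and at least $c_3|\theta|K^{-3}-(1-r)$. Hence $\|(I-zQ)^{-1}\|\le CK^3/|1-z|$. Since $I-Q=(I-zQ)-(1-z)Q$, we conclude that
\begin{equation}\label{eq:resolvent}
\sup_{|z|<1}\|(I-Q)(I-zQ)^{-1}\|\le CK^3 .
\end{equation}

\emph{Step 4: variation in time.} Let $d_m=Q^m(I-Q)\varphi$. We prove
\begin{equation}\label{eq:variation}
\sum_{m=0}^n\|d_m\|\le CK^5 .
\end{equation}
Fix $x$. By \eqref{eq:resolvent}, the series $\sum_md_{m+1}(x)z^m$ is bounded by $CK^3$ in the unit disc. The operator norm of the Hankel matrix $(d_{i+j+1}(x))_{0\le i,j\le n}$ is bounded by the supremum of this symbol. Its entries differ by at most $2\zeta$ from those of the matrix $(Q^iSd_j(x))_{i,j}$, which has rank at most $K$. Its nuclear norm is therefore at most $CK^4+2(n+1)^2\zeta\le CK^4$. The nuclear norm bounds the sum of the absolute values of the entries on any diagonal. Using the main diagonal and the next one, we get $\sum_{m=1}^n|d_m(x)|\le CK^4$.

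Let $\cV$ be the range of $S$. For $m\ge1$, the function $d_m$ is within $2\zeta$ of $\cV$. Lemma~\ref{lem:moving}(i) gives $\|d_m\|\le2\sum_j|d_m(x_j)|+6K\zeta$, and \eqref{eq:variation} follows.

\emph{Step 5: conclusion.} By \eqref{eq:gamma} and a telescoping sum,
\[
\big|\E[\varphi(Z_n)]-\E[Q^n\varphi(Z_0)]\big|\le\eta\sum_{m=0}^{n-1}\E\big[\Gamma(Q^m\varphi)(Z_{n-1-m})\big]+2n\zeta .
\]
The term $m=0$ is at most $2$. For $m\ge1$, replacing $Q^m\varphi$ by $SQ^{m-1}\varphi$ changes the sum by at most $2n\zeta$. For $s\in[m-1,m)$ and $1\le m\le n-1$, set
\[
v_s=SQ^{m-1}\varphi,\qquad\Gamma_s(v)=\E[\Gamma v(Z_{n-1-m})],\qquad b(s)=\|d_m\|+2\zeta,
\]
and let $\mathsf N(v)=\|v-Qv\|$. Then $\|v_s\|\le2$, $\mathsf N(v_s)\le b(s)$, and $b$ is nonincreasing. An interval $J$ meets at most $|J|+2$ of the intervals $[m-1,m)$, and $\mathsf N(v)\le2\|v\|$. So \eqref{eq:static} gives the hypothesis of Lemma~\ref{lem:moving}(ii) with $M=CK^2$. By \eqref{eq:variation}, the sum above is at most $CK^{3/2}K^2K^5\le CK^9$. \qed

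\end{document}
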